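\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\Gm}{\Gamma}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\B}{\mathcal B}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dv}{\operatorname{div}_\Gamma}
\newcommand{\dd}{\mathrm d}
\newcommand{\V}{\mathrm V}
\newcommand{\K}{\mathrm K}
\newcommand{\pr}[2]{\langle #1,#2\rangle_\times}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}

\title{Operator preconditioning of the Costabel FEM-BEM coupling on graded
tensor-product $hp$-meshes, uniformly in the degree, the aspect ratio and the conductivity}
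\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Costabel FEM-BEM coupling for time-harmonic electromagnetic scattering by a Lipschitz polyhedron at a fixed nonresonant frequency. The conductivity is an arbitrary multiple $\sigma\ge0$ of a fixed, uniformly positive profile. The polyhedron is divided into fixed hexahedral patches. These carry the tensor-product N\'ed\'elec elements generated by one symmetric univariate $hp$-space, whose Gauss--Lobatto grid is locally quasi-uniform and finest at the end points. This includes algebraic and geometric grading towards faces, edges and corners. For sufficiently fine spaces, we prove that the coupling is quasi-optimal and that an explicit block-diagonal Calder\'on preconditioner for its Schur complement form is optimal. All constants are independent of the mesh size, the polynomial degrees, the aspect ratios and $\sigma$. The preconditioner consists of two lowest-order single layer matrices on a dual grid and involves no Gram matrix. The main tool is a transfer principle, which produces $L^2$-bounded commuting projections and discrete trace liftings on these spaces from those for lowest-order elements on a uniform grid.
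\end{abstract}

\section{Introduction}

Let $\Om\subset\R^3$ be a bounded Lipschitz polyhedron with boundary $\Gm$ and connected exterior $\Om_0$. The exterior medium has constant coefficients $\mu_0,\varepsilon_0>0$. In $\Om$, the permeability $\mu$ and the permittivity $\varepsilon$ are real, piecewise Lipschitz and uniformly positive. We fix a frequency $\omega>0$ and put $\kappa:=\omega\sqrt{\mu_0\varepsilon_0}$. The conductivity of the scatterer is $\sigma\varrho/\omega$, where $\varrho\in L^\infty(\Om)$ is fixed and uniformly positive and $\sigma\in[0,\infty)$ is a parameter. Given an incident field $E^{\rm inc}$, the total field in $\Om$ and the scattered field in $\Om_0$ solve
\begin{equation}\label{eq:problem}
\left\{\begin{aligned}
\curl\mu^{-1}\curl E-(\omega^2\varepsilon+i\sigma\varrho)E&=0&&\text{in }\Om,\\
\curl\mu_0^{-1}\curl E-\omega^2\varepsilon_0E&=0&&\text{in }\Om_0,\\
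\gamma E-\gamma^0E=\gamma^0E^{\rm inc},\qquad
\gamma_NE-\gamma_N^0E&=\gamma_N^0E^{\rm inc}&&\text{on }\Gm,
\end{aligned}\right.
\end{equation}
with the Silver--M\"uller condition for outgoing waves $e^{i\kappa|x|}/|x|$. Here $\gamma E=E\times n$ and $\gamma_NE=\gamma(\mu^{-1}\curl E)$, and the superscript $0$ marks the exterior traces. The value $\sigma=0$ describes a lossless dielectric, and $\sigma\to\infty$ is the limit of a perfect conductor.

Hiptmair \cite{Hip03} analyzed the Costabel coupling for this type of problem with a Lipschitz interface. Nguyen, Le and Cools \cite{NLC} recently eliminated its interior unknowns and applied operator preconditioning \cite{CN,Hip06,And} to the remaining boundary system. They proved a uniform bound on the spectral condition number for $\sigma=0$, lowest-order elements and quasi-uniform tetrahedral meshes. Such meshes, however, are poorly suited to \eqref{eq:problem}. The solution is singular along the edges of $\Om$, and for large $\sigma$ it has a skin layer of width proportional to $\sigma^{-1/2}$. Both features call for strongly anisotropic elements, preferably of high degree.

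The argument of \cite{NLC} has three ingredients, and each becomes an obstacle on such elements. The first is stability of the Galerkin method. Discrete compactness is known for the $p$-version on a fixed mesh \cite{BCDDH}, where the existence of degree-uniform $L^2$-bounded commuting projections is raised as a question. The lowest-order electric field integral equation (EFIE) on graded meshes is treated in \cite{BN}, and estimates uniform in the conductivity are known for the continuous problem \cite{CDP}. The second ingredient is a uniformly bounded discrete right inverse of the trace. The constructions in \cite{HM,AGS}, and the scalar $hp$-constructions in \cite{LZ}, concern shape-regular meshes. For scalar problems on anisotropic $hp$-meshes, substructuring gives polylogarithmic condition number bounds \cite{TV}. The third ingredient is a stable dual space. Buffa and Christiansen \cite{BC} provide one at lowest order, and locally refined shape-regular meshes are covered for scalar operators in \cite{SvV,GSU}. Higher-order Calder\'on preconditioners have been proposed in \cite{HEAA,MZLC}, with numerical evidence of robustness in the degree. We are not aware of a proof that a Calder\'on preconditioner for Maxwell's equations is uniform on anisotropic $hp$-meshes.

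In this work, we establish all three ingredients for a class of hexahedral tensor-product spaces, specified in Assumption~\ref{ass:grid}. The class contains the $p$-version as well as algebraically and geometrically graded meshes of arbitrary degree. Under the nonresonance conditions of \cite{NLC} and for sufficiently fine spaces, the coupling is quasi-optimal (Corollary~\ref{cor:cea}), and the symmetrically preconditioned boundary system has its singular values in a fixed interval $[C^{-1},C]$ (Theorem~\ref{thm:main}). The constants and the required fineness are independent of the degrees, the aspect ratios and $\sigma$, whether or not the skin layer is resolved. The corresponding preconditioning result holds for the EFIE.

The main new idea is a transfer principle. We construct univariate operators that preserve end values, carry the $hp$-space into the piecewise linear functions on a much finer uniform grid, and carry it back. The first of these operators is bounded on all of $L^2$. Their tensor products fit together across patches and commute with traces, so that projections and liftings can be pulled back from the uniform grid. A second observation is that $L^2$-bounded commuting maps on $\Gm$ are bounded in all conductivity-weighted trace norms at once. Discrete duality then reduces to a comparison of diagonal $L^2$ weights.

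Several tools are borrowed. We use the equivalence of high- and low-order norms on Gauss--Lobatto grids \cite{Can,PKD}, the inversion of a near-identity smoother \cite{Sch,CW}, and local cochain projections in the spirit of \cite{FW,AG}. Our dual basis is the quadrilateral form of the one in \cite{BC}. Operator preconditioners with a diagonal coupling matrix appear in \cite{SvV}, and preconditioners with imaginary wave number appear, for example, in \cite{LC}.

Section~\ref{sec:prelim} introduces the weighted trace norms. Section~\ref{sec:disc} describes the coupling and its discretization, and proves the transfer principle and the inf-sup conditions. The preconditioner is defined and analyzed in Section~\ref{sec:prec}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Put $\X:=\mathbf H(\curl,\Om)$ and $\Y:=\mathbf H^{-1/2}_\times(\dv,\Gm)$. We recall from \cite{BCS,BH} that $\gamma:\X\to\Y$ is bounded and surjective with kernel $\X_0:=\mathbf H_0(\curl,\Om)$. The bilinear pairing $\pr\zeta\xi:=\int_\Gm(\zeta\times n)\cdot\xi$ extends to $\Y\times\Y$, and
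\begin{equation}\label{eq:green}
\pr{\gamma u}{\gamma w}=\int_\Om u\cdot\curl w-\curl u\cdot w\qquad\forall u,w\in\X .
\end{equation}
Norms without a subscript are $L^2$ norms. For $r\ge1$, define
\[
\nm u_{\X,r}^2:=\nm{\curl u}^2+r^2\nm u^2,\qquad
\nm\zeta_{\Y,r}:=\min\{\nm u_{\X,r}:\gamma u=\zeta\}.
\]
The notation $a\lesssim b$ means $a\le Cb$, and $a\simeq b$ means $a\lesssim b\lesssim a$. The constant may depend on $\Om$, $\omega$, $\mu_0$, $\varepsilon_0$, $\mu$, $\varepsilon$, $\varrho$, and on the patches and the number $L$ of Section~\ref{sec:fe}. It never depends on $r$, on $\sigma$, or otherwise on the discrete spaces.

A neighborhood of $\Gm$ is a bi-Lipschitz image of the collar $\Gm\times(-1,1)$, with $\Om$ corresponding to positive values of the last coordinate $z$. Reflection in $z$, followed by a cutoff, gives an extension $u\mapsto\tilde u$ to $\R^3$ that is bounded in $L^2$ and in $\mathbf H(\curl)$. The Helmholtz decomposition of $\tilde u$ in $\R^3$ yields a linear splitting
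\begin{equation}\label{eq:reg}
u=w+\nabla\phi,\qquad \nm w_{H^1(\Om)}\lesssim\nm u_{\X,1},\qquad\nm{\nabla\phi}\lesssim\nm u .
\end{equation}

Let $G_\kappa(x,y):=e^{i\kappa|x-y|}/(4\pi|x-y|)$ and $\Psi_\kappa\zeta:=\int_\Gm G_\kappa(\cdot,y)\zeta(y)\,\dd s(y)$. The Maxwell single and double layer operators $\V_\kappa,\K_\kappa:\Y\to\Y$ are the averaged tangential traces of $\Psi_\kappa\zeta+\kappa^{-2}\nabla\Psi_\kappa\dv\zeta$ and of $\curl\Psi_\kappa\zeta$. The preconditioner will be built from the Hermitian form
\[
y_r(\zeta,\xi):=-\pr{\V_{ir}\zeta}{\bar\xi}
=\int_\Gm\int_\Gm\frac{e^{-r|x-y|}}{4\pi|x-y|}
\Big(\zeta(y)\cdot\bar\xi(x)+r^{-2}\dv\zeta(y)\,\dv\bar\xi(x)\Big).
\]

\begin{lemma}\label{lem:dual}
For all $r\ge1$ and $\zeta\in\Y$,
\[
\sup_{\xi\in\Y\setminus\{0\}}\frac{|\pr\zeta\xi|}{\nm\xi_{\Y,r}}
=r^{-1}\nm\zeta_{\Y,r}\simeq y_r(\zeta,\zeta)^{1/2}.
\]
\end{lemma}

\begin{proof}
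By \eqref{eq:green}, $|\pr{\gamma u}{\gamma w}|\le r^{-1}\nm u_{\X,r}\nm w_{\X,r}$. The minimal extension $u$ of $\zeta$ satisfies $\curl\curl u=-r^2u$, and equality holds for $w=\curl\bar u$. This proves the identity.

The single layer potential of $\zeta$ with wave number $ir$ solves $(\curl\curl+r^2)U=\zeta\delta_\Gm$ in $\R^3$. Thus $y_r(\zeta,\zeta)^{1/2}$ is the norm of $w\mapsto\pr\zeta{\gamma w}$ on $\mathbf H(\curl,\R^3)$ with the $r$-weighted norm. Restriction to $\Om$ and the extension $w\mapsto\tilde w$ are bounded in the weighted norms, uniformly in $r\ge1$. The equivalence follows.
\end{proof}

It is convenient to use differential forms. Vector fields in $\Om$ are identified with $1$-forms, and so are tangential fields on $\Gm$ after a rotation by a right angle. Up to fixed signs, $\gamma$ is then the pull-back to $\Gm$, the operators $\curl$ and $\dv$ are the exterior derivative $\dd$, and $\pr\zeta\xi=\int_\Gm\zeta\wedge\xi$. For $D\in\{\Om,\Gm\}$, let $H\Lambda^k(D)$ be the space of $u\in L^2\Lambda^k(D)$ whose weak derivative $\dd u$ is square integrable. These spaces are invariant under bi-Lipschitz maps, and $H\Lambda^1(\Gm)$ is a dense subspace of $\Y$.

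A \emph{cochain map} on $D$ is a family $T$ of bounded operators on the spaces $L^2\Lambda^k(D)$ that preserves each $H\Lambda^k(D)$ and satisfies $\dd T=T\dd$ there. We write $\nm T$ for the largest of the $L^2$ operator norms.

\begin{lemma}\label{lem:collar}
Every cochain map $T$ on $\Gm$ satisfies $\nm{T\zeta}_{\Y,r}\lesssim\nm T\nm\zeta_{\Y,r}$ for all $\zeta\in H\Lambda^1(\Gm)$ and $r\ge1$.
\end{lemma}

\begin{proof}
Write a form on $\Gm\times(0,1)$ as $u=\alpha(z)+\dd z\wedge\beta(z)$, so that
$\dd u=\dd_\Gm\alpha+\dd z\wedge(\partial_z\alpha-\dd_\Gm\beta)$. Set $\hat Tu:=T\alpha(z)+\dd z\wedge T\beta(z)$. If $u,\dd u\in L^2$ and $u$ is mollified in $z$, then $\dd_\Gm\alpha$, $\partial_z\alpha$ and hence $\dd_\Gm\beta$ are separately square integrable, and $\dd\hat Tu=\hat T\dd u$. Passing to the limit removes the mollification.

Let $\chi(z)$ be a smooth cutoff with $\chi(0)=1$ and $\chi=0$ for $z\ge1/2$. Then $\nm{\chi\hat Tu}_{\X,r}\lesssim\nm T\nm u_{\X,r}$ for $u\in\X$. If $u$ vanishes near $\Gm$, so does $\chi\hat Tu$. By density, $\chi\hat T$ maps $\X_0$ into itself. Every extension $u$ of $\zeta$ lies in $\chi\zeta+\X_0$, and therefore $\chi\hat Tu$ is an extension of $T\zeta$. It remains to minimize over $u$.
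\end{proof}

\section{Problem formulation and discretization}\label{sec:disc}

\subsection{Problem formulation}

Define
\[
a_\sigma(u,v):=\int_\Om\mu^{-1}\curl u\cdot\curl\bar v-(\omega^2\varepsilon+i\sigma\varrho)\,u\cdot\bar v
\]
and, for $U=(u,\lambda)$ and $W=(v,\varphi)$ in $\X\times\Y$,
\begin{align*}
\B_\sigma(U,W):={}&a_\sigma(u,v)+\omega^2\varepsilon_0\pr{\V_\kappa\gamma u}{\gamma\bar v}
+\pr{(-\tfrac12+\K_\kappa)\lambda}{\gamma\bar v}\\
&+\pr{(\tfrac12+\K_\kappa)\gamma u}{\bar\varphi}+\mu_0\pr{\V_\kappa\lambda}{\bar\varphi}.
\end{align*}
The Costabel coupling for \eqref{eq:problem} seeks $U=(E|_\Om,\gamma_N^0E)$ such that
\begin{equation}\label{eq:coupling}
\B_\sigma(U,W)=\ell(W)\qquad\forall W\in\X\times\Y .
\end{equation}
The bounded functional $\ell$ is determined by $E^{\rm inc}$ and depends only on $(\gamma v,\varphi)$; see \cite[Sect.~3.1]{NLC}. We set
\[
s:=\sqrt{1+\sigma},\qquad\tn U^2:=\nm u_{\X,s}^2+\nm\lambda_{\Y,1}^2 ,
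\]
so that $|\B_\sigma(U,W)|\lesssim\tn U\,\tn W$. The following hypothesis is the one made in \cite{NLC}.

\begin{assumption}\label{ass:freq}
Neither of the following equations in $\Om$ has a nonzero solution in $\X_0$:
\[
\text{\rm(i)}\ \ \curl\curl u=\kappa^2u,\qquad\qquad
\text{\rm(ii)}\ \ \curl\mu^{-1}\curl u=\omega^2\varepsilon u .
\]
\end{assumption}

Condition (i) makes $\V_\kappa$ injective \cite{BH}.

\begin{lemma}\label{lem:unique}
Under Assumption~\ref{ass:freq}, if $\sigma\ge0$ and $\B_\sigma(U,\cdot)=0$, then $U=0$.
\end{lemma}

\begin{proof}
For $\sigma=0$, this is \cite[Thm.~1.1, Lem.~6.1]{Hip03}; see also \cite[Sect.~3.1]{NLC}. Let $\sigma>0$, and let $u^0$ be the radiating exterior solution with $\gamma^0u^0=\gamma u$. The exterior Calder\'on identities read
\[
(\tfrac12+\K_\kappa)\gamma u+\mu_0\V_\kappa\gamma_N^0u^0=0,\qquad
\omega^2\varepsilon_0\V_\kappa\gamma u+(\tfrac12+\K_\kappa)\gamma_N^0u^0=0 .
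\]
The first identity and the injectivity of $\V_\kappa$ give $\lambda=\gamma_N^0u^0$. The second then gives $a_\sigma(u,u)=\pr{\gamma_N^0u^0}{\gamma^0\bar u^0}$. The imaginary part of the right-hand side is nonnegative by the radiation condition, and that of the left-hand side is $-\sigma\int_\Om\varrho|u|^2$. Hence $u=0$ and $\lambda=0$.
\end{proof}

We need the generalized G{\aa}rding inequality of \cite[Thm.~8.3]{Hip03} in a sequential form that does not refer to a particular splitting.

\begin{lemma}\label{lem:garding}
Let $U_j=(u_j,\lambda_j)\rightharpoonup0$ in $\X\times\Y$. Then $\operatorname{Im}\B_0(U_j,U_j)\to0$. Suppose in addition that $U_j^+=(u_j^+,\lambda_j^+)$ satisfies
\[
\curl u_j^+=\curl u_j,\qquad\dv\lambda_j^+=\dv\lambda_j,\qquad\nm{u_j^+}+\nm{\lambda_j^+}\to0 .
\]
Then, with a fixed $c>0$,
\[
\operatorname{Re}\B_0(U_j,2U_j^+-U_j)\ge c\big(\nm{u_j}_{\X,1}^2+\nm{\lambda_j}_{\Y,1}^2\big)-o(1).
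\]
\end{lemma}

\begin{proof}
We use the following facts from \cite{BH}. The operator $\K_\kappa-\K_0$ is compact, and $\pr{\K_0\zeta}\xi=\pr{\K_0\xi}\zeta$. The form $\pr{\V_\kappa\zeta}{\bar\xi}$ differs by a compact form from
\[
v_0(\zeta,\xi):=\kappa^{-2}g(\dv\zeta,\dv\xi)-g(\zeta,\xi),
\]
where $g(\zeta,\xi):=\iint G_0\,\zeta\cdot\bar\xi$ is an equivalent inner product on the scalar and on the tangential $H^{-1/2}$ space. Put $k(\zeta,\xi):=\pr{(\frac12+\K_0)\zeta}{\bar\xi}$. Up to a compact form, $\B_0(U,W)$ equals
\begin{equation}\label{eq:principal}
a_0(u,v)+\omega^2\varepsilon_0v_0(\gamma u,\gamma v)+\mu_0v_0(\lambda,\varphi)
+k(\gamma u,\varphi)+\overline{k(\gamma v,\lambda)} .
\end{equation}
This form is Hermitian, which proves the first claim.

Say that a weakly null sequence in $\Y$ has type $+$ if it tends to zero in $\mathbf H_\times^{-1/2}(\Gm)$, and type $-$ if it is divergence-free. We make three observations.

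(a) If $w_j\rightharpoonup0$ in $\X$ and $\nm{w_j}\to0$, then $\gamma w_j$ has type $+$. This follows from \eqref{eq:green} with test fields in the unit ball of $H^1(\Om)^3$, which is precompact in $L^2$.

(b) If $\zeta_j$ and $\xi_j$ have the same type, then $\pr{\zeta_j}{\bar\xi_j}\to0$. For type $+$, write $\zeta_j=\gamma w_j+\gamma\nabla\phi_j$ by \eqref{eq:reg}, with $w_j\rightharpoonup0$ in $H^1$ and hence $\nm{w_j}\to0$. By (a), the second term has both types, so it tends to zero in $\Y$. Treat $\xi_j$ likewise and apply \eqref{eq:green}. For type $-$, the pairing vanishes on $\gamma\nabla H^1(\Om)$, a closed subspace of finite codimension among the divergence-free traces \cite{BCS,Buf}.

(c) The operator $\K_0$ preserves both types. Indeed, $\K_0\zeta$ differs from the interior trace $\gamma\curl\Psi_0\zeta$ by a multiple of $\zeta$. For type $-$, use $\curl\curl\Psi_0\zeta=\nabla\Psi_0\dv\zeta$ in $\Om$. For type $+$, use (a) and the boundedness of $\Psi_0:\mathbf H^{-1/2}_\times(\Gm)\to H^1(\Om)^3$.

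Now omit the index $j$ and put $u^-:=u-u^+$, $\lambda^-:=\lambda-\lambda^+$ and $\zeta^\pm:=\gamma u^\pm$. The sequences $\zeta^\pm$ and $\lambda^\pm$ have type $\pm$. Insert $v=u^+-u^-$ and $\varphi=\lambda^+-\lambda^-$ in \eqref{eq:principal}. By (b) and (c), the last two terms add up to $q-\bar q+o(1)$, where $q:=k(\zeta^-,\lambda^+)-k(\zeta^+,\lambda^-)$. Their real part therefore tends to zero. Moreover,
\[
a_0(u,v)=\int_\Om\mu^{-1}|\curl u|^2+\omega^2\varepsilon|u|^2+o(1),\qquad
v_0(\lambda,\varphi)=\kappa^{-2}g(\dv\lambda,\dv\lambda)+g(\lambda,\lambda)+o(1).
\]
In the same way, $v_0(\gamma u,\gamma v)$ is nonnegative up to $o(1)$. The second claim follows.
\end{proof}

\subsection{Finite element discretization}\label{sec:fe}

Fix a partition of $\overline\Om$ into \emph{patches}, each the image of $[0,1]^3$ under a bi-Lipschitz trilinear map. Two distinct patches are disjoint or share exactly one vertex, edge or face. Every Lipschitz polyhedron has such a partition: triangulate it and split each tetrahedron into four hexahedra. The patch faces contained in $\Gm$ are the patches of $\Gm$.

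Let $S$ be the space of continuous piecewise polynomials on a partition of $[0,1]$, with a degree $p_I\ge1$ on each interval $I$. The $p_I+1$ Gauss--Lobatto points of all the intervals form a grid $0=x_0<\dots<x_N=1$. We write
\[
\eta_i:=x_i-x_{i-1},\qquad h:=\max_i\eta_i,\qquad\delta:=\eta_1 .
\]

\begin{assumption}\label{ass:grid}
The space $S$ is invariant under $x\mapsto1-x$, and for a fixed $L\ge1$,
\[
\text{\rm(i)}\ \ L^{-1}\le\eta_{i+1}/\eta_i\le L\quad(1\le i<N),\qquad\qquad
\text{\rm(ii)}\ \ \delta\le L\eta_i\quad(1\le i\le N).
\]
\end{assumption}

On $[-1,1]$, the Gauss--Lobatto spacing of degree $p$ near $x$ is comparable to $p^{-1}\sqrt{1-x^2}+p^{-2}$ \cite{BM,BCD}. Assumption~\ref{ass:grid} therefore holds in the following cases, with $L$ independent of the number of intervals and of the degree:
\begin{itemize}[nosep]
\item a uniform partition, possibly a single interval, with a constant degree;
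\item the partition with points $\frac12(j/M)^\beta$, $0\le j\le M$, and their reflections, for fixed $\beta\ge1$, with a constant degree;
\item a symmetric partition refined geometrically towards both ends with a fixed ratio, with degrees that are constant or grow linearly away from the ends with a fixed slope.
\end{itemize}
No bound is imposed on the largest aspect ratio $h/\delta$.

Let $S^0:=S$ and $S^1:=\{u':u\in S\}$. For $D\in\{\Om,\Gm\}$, let $\Lambda^k_S(D)$ consist of the forms in $H\Lambda^k(D)$ whose pull-back to each reference patch is $\sum_Ju_J\,\dd x^J$. Here $u_J$ lies in the tensor product that has the factor $S^1$ in the directions of $J$ and the factor $S^0$ in the other directions. In particular,
\[
\X_h:=\Lambda^1_S(\Om),\qquad\Y_h:=\gamma\X_h=\Lambda^1_S(\Gm),\qquad\X_{h,0}:=\X_h\cap\X_0
\]
are the usual N\'ed\'elec and Raviart--Thomas $hp$-spaces.

The tensor products of the points $x_i$ define a grid $\mathcal G(D)$. A form in $\Lambda_S^k(D)$ is determined by its integrals over the oriented $k$-cells $\tau$ of this grid, which are point values when $k=0$. Let $\psi_\tau$ denote the associated basis. By Stokes' theorem,
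\begin{equation}\label{eq:dpsi}
\dd\psi_\tau=\sum_{\tau'}[\tau':\tau]\,\psi_{\tau'},
\end{equation}
where $[\tau':\tau]$ is the incidence number of $\tau$ in the boundary of the $(k+1)$-cell $\tau'$.

A polynomial and its piecewise linear Gauss--Lobatto interpolant have equivalent $L^2$ norms and equivalent $H^1$ seminorms, with absolute constants; see \cite{Can} and \cite[Prop.~2, Cor.~1]{PKD}. Put $\eta_0=\eta_{N+1}:=0$ and $\bar\eta_i:=\eta_i+\eta_{i+1}$. For $u\in S$, this equivalence reads
\begin{equation}\label{eq:sem}
\nm u^2\simeq\sum_{i=0}^N\bar\eta_i|u(x_i)|^2,\qquad
\nm{u'}^2\simeq\sum_{i=1}^N\eta_i^{-1}|u(x_i)-u(x_{i-1})|^2 .
\end{equation}
The spacing estimate above, together with the polynomial inverse inequalities $\nm{\sqrt{1-x^2}\,u'}\lesssim p\nm u$ and $\nm{u'}\lesssim p^2\nm u$ on $[-1,1]$ \cite{BM}, also gives
\begin{equation}\label{eq:bern}
\sum_{i=1}^N\eta_i^2\nm{u'}^2_{L^2(x_{i-1},x_i)}\lesssim\nm u^2\qquad\forall u\in S .
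\end{equation}
Taking tensor products in \eqref{eq:sem}, we obtain
\begin{equation}\label{eq:diag}
\Big\lVert\sum_\tau c_\tau\psi_\tau\Big\rVert^2\simeq\sum_\tau\alpha_\tau|c_\tau|^2,\qquad
\alpha_\tau:=|Q_\tau|/|\tau|^2 .
\end{equation}
Here $Q_\tau$ is any top-dimensional cell containing $\tau$, measures are taken in reference coordinates, and a vertex has measure one. The choice of $Q_\tau$ is immaterial by symmetry and condition (i). Condition (ii) and \eqref{eq:bern} give the inverse inequality
\begin{equation}\label{eq:inv}
\nm{\curl u}\lesssim\delta^{-1}\nm u\qquad\forall u\in\X_h .
\end{equation}

Finally, $\Lambda_S^k(D)$ is asymptotically dense in $L^2\Lambda^k(D)$ as $h\to0$. Indeed, $|I|/p_I\le h$ for every interval $I$, so $S$ is asymptotically dense in $H^1(0,1)$. Hence $S^1$ and $S\cap H_0^1(0,1)$ are asymptotically dense in $L^2(0,1)$. Forms built from these two spaces on one patch have zero tangential traces and can be extended by zero.

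\subsection{Commuting projections and trace lifting}

We start with the space $F=F_m$ of continuous piecewise linear functions on the uniform partition of width $1/m$, $m\ge6$. For simplicial meshes, statements like the next one are known \cite{FW,AG,HM,AGS}. We include a proof that covers cubical grids in both $\Om$ and $\Gm$.

\begin{lemma}\label{lem:uniform}
The following statements hold with constants independent of $m$.
\begin{enumerate}[label=\rm(\roman*),nosep]
\item For $D\in\{\Om,\Gm\}$, there is a cochain map $\Pi^F_D$ that projects onto $\Lambda_F(D)$ and satisfies $\nm{\Pi_D^F}\lesssim1$.
\item If $u\in\X$ and $\gamma u\in\Lambda_F^1(\Gm)$, there is $u_F\in\Lambda^1_F(\Om)$ with $\gamma u_F=\gamma u$ and
\[
\nm{\curl u_F}\lesssim\nm u_{\X,1},\qquad\nm{u_F}\lesssim\nm u+m^{-1}\nm u_{\X,1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Give each top-dimensional grid cell the metric of a unit cube. Up to fixed constants, this multiplies the $L^2$ norms of all $k$-forms by the same factor. For a cell $\tau$, let $\omega_\tau$ be the union of the closed top-dimensional cells that meet $\tau$.

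Let $\Sigma$ be the smallest vertex, edge, face or patch of the fixed partition that meets $\tau$. Up to a rescaling of the coordinates, $\omega_\tau$ is the union of the patches containing $\Sigma$, that is, the product of $\Sigma$ with the cone over its link. In a manifold of dimension at most three, this is a piecewise linear ball, and so it is bi-Lipschitz equivalent to a cube. Thus on $\omega_\tau$, closed $0$-forms are constant and closed forms of positive degree are exact. This holds both in $H\Lambda$ and in $\Lambda_F$, the latter being the cellular cochain complex. Also, $\dd$ has closed range. Only finitely many isometry types of pairs $(\omega_\tau,\tau)$ occur.

By induction on $k=\dim\tau$, we construct uniformly bounded functionals $R_\tau$ on $L^2\Lambda^k(\omega_\tau)$ such that
\begin{equation}\label{eq:R}
R_\tau u=\int_\tau u\quad\text{for }u\in\Lambda_F^k(\omega_\tau),\qquad
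R_\tau\dd v=\sum_{\tau''}[\tau:\tau'']R_{\tau''}v\quad\text{for }v\in H\Lambda^{k-1}(\omega_\tau).
\end{equation}
For $k=0$, only the first condition is present, and the Hahn--Banach theorem applies. Let $k\ge1$, and denote the last sum by $l(v)$. It is defined because $\omega_{\tau''}\subset\omega_\tau$. It vanishes on closed forms: for $k=1$ these are constants, and for $k\ge2$ they are exact and we use $\partial\partial=0$. Hence $\dd v\mapsto l(v)$ is a bounded functional on the closed subspace $\dd H\Lambda^{k-1}(\omega_\tau)$.

If $\dd v\in\Lambda_F^k(\omega_\tau)$, then $\dd v=\dd v_F$ for a discrete form $v_F$, and $l(v)=l(v_F)=\int_\tau\dd v$. So the two conditions in \eqref{eq:R} are compatible. They define a functional on the sum of a closed and a finite-dimensional subspace. Its norm is bounded in terms of $\nm l$ and the isometry type, and the Hahn--Banach theorem completes the induction. The operator $\Pi_D^Fu:=\sum_\tau(R_\tau u)\psi_\tau$ has the required properties, since the sets $\omega_\tau$ have bounded overlap.

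(ii) We return to the physical metric. For a function or a vector field $f$ of class $H^1(\Om)$, put $g(f):=\Pi^F_\Gm\gamma f-\gamma\Pi_\Om^Ff$. On a boundary face $\tau$ of the grid, $g(f)$ depends only on the values of $f$ in the volume neighborhood $\omega_\tau$. By the scaled trace inequality,
\[
\nm{g(f)}_{L^2(\tau)}\lesssim m^{1/2}\nm f_{L^2(\omega_\tau)}+m^{-1/2}\nm{\nabla f}_{L^2(\omega_\tau)}.
\]
The Cartesian coordinates belong to $\Lambda_F^0(\Om)$, because the patch maps are trilinear. So constant functions and constant vector fields are discrete, and $g$ annihilates them. The Poincar\'e inequality on $\omega_\tau$ now gives $\nm{g(f)}\lesssim m^{-1/2}\nm{\nabla f}$.

Let $\mathcal E$ extend a discrete form from $\Gm$ to $\Om$ by setting all other degrees of freedom to zero. By scaling, $m\nm{\mathcal Eg}+\nm{\dd\mathcal Eg}\lesssim m^{1/2}\nm g$. Split $u=w+\nabla\phi$ as in \eqref{eq:reg}, and set
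\[
u_F:=\Pi_\Om^Fu+\mathcal Eg(w)+\dd\,\mathcal Eg(\phi).
\]
Since $\dd\gamma\phi=\gamma u-\gamma w$ is square integrable, we have $\gamma\phi\in H\Lambda^0(\Gm)$. Therefore
\[
\gamma u_F=\Pi_\Gm^F\gamma w+\dd\,\Pi_\Gm^F\gamma\phi=\Pi_\Gm^F\gamma u=\gamma u .
\]
Finally, $\nm{\curl u_F}\lesssim\nm{\curl u}+\nm{\nabla w}$ and $\nm{u_F}\lesssim\nm u+m^{-1}\nm{\nabla w}+\nm{\nabla\phi}$. The bounds follow from \eqref{eq:reg}.
\end{proof}

We now link $S$ to $F$. Call a linear operator between spaces of functions on $(0,1)$ \emph{stable} if it reproduces constants, commutes with the reflection $x\mapsto1-x$, and is uniformly bounded in the $L^2$ norm and, on $H^1$ functions, in the $H^1$ seminorm.

\begin{lemma}\label{lem:1d}
Under Assumption~\ref{ass:grid}, there are an integer $m\simeq\delta^{-1}$, $m\ge6$, and stable operators
\[
T:L^2(0,1)\to L^2(0,1),\qquad B:F_m\to S,
\]
such that $T(S)\subset F_m$ and $BTu=u$ for $u\in S$. Both operators preserve the end values of $H^1$ functions.
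\end{lemma}

\begin{proof}
\emph{Step 1: a stable projection onto $S$.} For $0<\theta<1/2$, let $N_i:=[x_i-\theta\eta_i,\,x_i+\theta\eta_{i+1}]$. Let $Qu\in S$ take at $x_i$ the mean value of $u$ over $N_i$. By \eqref{eq:sem}, $\nm{Qu}^2\lesssim\theta^{-1}\nm u^2$. For $u\in H^1(0,1)$,
\[
|(Qu-u)(x_i)|^2\le\theta\bar\eta_i\nm{u'}^2_{L^2(N_i)} .
\]
Together with \eqref{eq:sem} and condition (i), this gives $\nm{(Qu)'}\lesssim\nm{u'}$. For $u\in S$, using also \eqref{eq:bern}, it gives
\[
\nm{(Qu-u)'}^2\lesssim\theta\nm{u'}^2,\qquad
\nm{Qu-u}^2\lesssim\theta\sum_i\bar\eta_i^2\nm{u'}_{L^2(N_i)}^2\lesssim\theta\nm u^2,
\]
with constants independent of $\theta$. Fix $\theta$, depending only on $L$, so that $I-Q$ contracts both the norm and the seminorm on $S$ by a factor $1/2$. Then $\pi:=\sum_{j\ge0}(I-Q)^jQ$ is a stable projection of $L^2(0,1)$ onto $S$. It need not preserve end values.

\emph{Step 2: a retraction.} Put $m:=\lceil6/\min_{1\le i\le N}\eta_i\rceil$. By condition (ii), $m\simeq\delta^{-1}$. Let $J_0:=\{0\}$ and $J_N:=\{1\}$. For $0<i<N$, let $J_i$ be the union of the cells of the uniform partition that lie in $[x_i-\eta_i/3,\,x_i+\eta_{i+1}/3]$. Then $x_i\in J_i$, and $\bar\eta_i/6\le|J_i|\le\bar\eta_i/3$ for $0<i<N$. The gap between $J_{i-1}$ and $J_i$ has length between $\eta_i/3$ and $\eta_i$.

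For $u\in S$, let $Au\in F_m$ equal $u(x_i)$ on $J_i$ and be affine on the gaps. By \eqref{eq:sem}, $A$ is stable. For $f\in F_m$, let $Bf\in S$ take at $x_i$ the mean $f_i$ of $f$ over $J_i$, which is a point value when $i\in\{0,N\}$. We have
\[
\bar\eta_i|f_i|^2\le6\nm f_{L^2(J_i)}^2\quad(0<i<N),\qquad
\delta\big(|f(0)|^2+|f(1)|^2\big)\lesssim\delta m\nm f^2\lesssim\nm f^2 .
\]
Also, $|f_i-f_{i-1}|^2\lesssim\eta_i\int|f'|^2$, the integral being taken over the convex hull of $J_{i-1}\cup J_i$. By \eqref{eq:sem}, $B$ is stable. Both $A$ and $B$ preserve end values, and $BA=I$ on $S$.

\emph{Step 3.} Define
\[
T:=I+(A-I)\pi .
\]
This operator is stable and coincides with $A$ on $S$. It preserves end values because $(A-I)\pi u$ vanishes at $0$ and $1$.
\end{proof}

\begin{theorem}\label{thm:transfer}
Let Assumption~\ref{ass:grid} hold.
\begin{enumerate}[label=\rm(\roman*),nosep]
\item For $D\in\{\Om,\Gm\}$, there is a cochain map $\Pi_D$ that projects onto $\Lambda_S(D)$ and satisfies $\nm{\Pi_D}\lesssim1$.
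\item For every $s\ge1$, with $r:=\min\{s,\delta^{-1}\}$,
\begin{equation}\label{eq:lift}
\mathcal N_s(\zeta):=\min\{\nm u_{\X,s}:u\in\X_h,\ \gamma u=\zeta\}\simeq\frac sr\,\nm\zeta_{\Y,r}\qquad\forall\zeta\in\Y_h .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Take $m$, $T$ and $B$ from Lemma~\ref{lem:1d}, and let $F=F_m$. Put $T^0:=T$ and $T^1(u'):=(Tu)'$. By stability, $T^1$ is well defined and uniformly bounded on $L^2(0,1)$. On each reference patch, let $T_D$ act on the component $u_J$ by $T^1$ in the directions of $J$ and by $T^0$ in the other directions. This defines a uniformly bounded operator on $L^2\Lambda^k(D)$. Define $B_D$ on $\Lambda_F^k(D)$ in the same way.

Consider a form in $\Lambda_{F_{m'}}^k(D)$, for any $m'$. Its components are finite sums of products of univariate functions, so $T_D$ commutes with $\dd$ on each patch. Since $T^0$ preserves end values, $T_D$ also commutes with the pull-back to each face of the patch. The parametrizations of a face by two neighboring patches differ by a permutation and reflections of the coordinates, and the tensor-product operator commutes with these. Hence the image of the form has matching traces and lies in $H\Lambda^k(D)$. On such forms, therefore,
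\[
\dd T_D=T_D\dd,\qquad\gamma T_\Om=T_\Gm\gamma .
\]
These forms are dense in $H\Lambda^k(D)$: the projections of Lemma~\ref{lem:uniform} commute with $\dd$ and converge strongly to the identity in $L^2$ as $m'\to\infty$. Thus $T_D$ is a cochain map. By density and Lemma~\ref{lem:collar}, $\gamma T_\Om u=T_\Gm\gamma u$ holds whenever $u\in\X$ and $\gamma u\in H\Lambda^1(\Gm)$.

For the same reasons, $B_D$ is an $L^2$-bounded map from $\Lambda_F(D)$ to $\Lambda_S(D)$ that commutes with $\dd$ and $\gamma$. Moreover, $T_D$ maps $\Lambda_S(D)$ into $\Lambda_F(D)$, and $B_DT_D=I$ on $\Lambda_S(D)$. Part (i) follows with
\[
\Pi_D:=B_D\,\Pi^F_D\,T_D .
\]

For part (ii), let $u\in\X$ be the extension of $\zeta\in\Y_h$ that minimizes $\nm\cdot_{\X,r}$. The field $T_\Om u$ has the trace $T_\Gm\zeta\in\Lambda_F^1(\Gm)$. Apply Lemma~\ref{lem:uniform}(ii) to it, and call the result $u_F$. Since $r\le\delta^{-1}\lesssim m$,
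\[
\nm{B_\Om u_F}_{\X,r}\lesssim\nm{u_F}_{\X,r}\lesssim\nm{T_\Om u}_{\X,r}\lesssim\nm\zeta_{\Y,r},\qquad
\gamma B_\Om u_F=B_\Gm T_\Gm\zeta=\zeta .
\]
The inequality $\mathcal N_r(\zeta)\ge\nm\zeta_{\Y,r}$ is trivial, so \eqref{eq:lift} holds when $s=r$. If $s>r=\delta^{-1}$, then \eqref{eq:inv} gives $\nm v_{\X,s}\simeq s\nm v\simeq(s/r)\nm v_{\X,r}$ on $\X_h$. This reduces the claim to the previous case.
\end{proof}

\begin{remark}\label{rem:sharp}
Given symmetry and condition (i) of Assumption~\ref{ass:grid}, condition (ii) is necessary for \eqref{eq:lift}, already for $s=1$. Note first that \eqref{eq:diag} does not use (ii). Let $\eta$ be the smallest spacing, let $Q$ be a cell of $\mathcal G(\Gm)$ of size $\eta\times\eta$, and let $\zeta=\psi_e$ for a side $e$ of $Q$. By \eqref{eq:diag}, $\nm\zeta+\eta\nm{\dd\zeta}\lesssim1$. The collar extension $\chi(z/\eta)\zeta$ then shows that $\nm\zeta^2_{\Y,1}\lesssim\eta^{-1}$. Every discrete extension $u$ has $|\int_Q\dd u|=1$, so \eqref{eq:diag} in $\Om$ gives $\nm{\curl u}^2\gtrsim\delta\eta^{-2}$. Hence $\mathcal N_1(\zeta)^2\gtrsim(\delta/\eta)\nm\zeta_{\Y,1}^2$.
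\end{remark}

\subsection{Discrete inf-sup conditions}

By Theorem~\ref{thm:transfer}(i) and density in $L^2$, we have $\Pi_\Om u\to u$ in $\X$ as $h\to0$. Thus $\X_h$ and $\Y_h$ are asymptotically dense in $\X$ and $\Y$. For $u\in\X_0$, we have $\gamma\Pi_\Om u\to0$ in $\Y$. Subtracting a lifting of this trace, given by Theorem~\ref{thm:transfer}(ii), shows that $\X_{h,0}$ is asymptotically dense in $\X_0$.

\begin{theorem}\label{thm:infsup}
Let Assumptions~\ref{ass:freq} and \ref{ass:grid} hold. There are $h_\#>0$ and $c>0$, independent of $S$ and $\sigma$, such that for $h<h_\#$ and $\sigma\ge0$, each of the following forms has an inf-sup constant of at least $c$:
\begin{enumerate}[label=\rm(\roman*),nosep]
\item $\B_\sigma$ on $\X_h\times\Y_h$, with the norm $\tn\cdot$;
\item $a_\sigma$ on $\X_{h,0}$, with the norm $\nm\cdot_{\X,s}$;
\item $(\lambda,\varphi)\mapsto\pr{\V_\kappa\lambda}{\bar\varphi}$ on $\Y_h$, with the norm $\nm\cdot_{\Y,1}$.
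\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that the claim fails. Then there are spaces $S_j$ with $h_j\to0$, numbers $\sigma_j\ge0$, and discrete pairs $U_j=(u_j,\lambda_j)$ with $\tn{U_j}=1$ such that
\begin{equation}\label{eq:contra}
\B_{\sigma_j}(U_j,W_j)\to0\quad\text{for every discrete sequence with }\tn{W_j}\lesssim1 .
\end{equation}
The norms and the projections below depend on $j$. After passing to a subsequence, $\sigma_j\to\sigma_*\in[0,\infty]$ and $U_j\rightharpoonup U=(u,\lambda)$ in $\X\times\Y$.

If $\sigma_*<\infty$, then density gives $\B_{\sigma_*}(U,\cdot)=0$, so $U=0$ by Lemma~\ref{lem:unique}. If $\sigma_*=\infty$, then $\sigma_j\nm{u_j}^2\le1$ gives $u=0$. Testing with pairs $(0,\varphi_j)$ yields $\V_\kappa\lambda=0$, and again $U=0$. Now take $W_j=U_j$ in \eqref{eq:contra}. The imaginary part and Lemma~\ref{lem:garding} give
\begin{equation}\label{eq:loss}
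\sigma_j\nm{u_j}^2\to0 .
\end{equation}

Let $P$ be the $L^2$-orthogonal projection onto the orthogonal complement of the curl-free fields. It preserves the curl. It maps $\X$ into the divergence-free fields in $\X$ with vanishing normal trace, a space compactly embedded in $L^2$ \cite{Web}. Hence $\nm{Pu_j}\to0$. The field $u_j^+:=\Pi_\Om Pu_j$ is discrete and satisfies
\[
\curl u_j^+=\Pi_\Om\curl u_j=\curl u_j,\qquad\nm{u_j^+}\lesssim\nm{Pu_j}\le\nm{u_j}.
\]
Next, solve $\Delta_\Gm\phi_j=\dv\lambda_j$ with $\phi_j\in H^1(\Gm)$, and set $\lambda_j^+:=\Pi_\Gm\nabla_\Gm\phi_j$. Then $\dv\lambda_j^+=\dv\lambda_j$. Since $H^{-1/2}(\Gm)$ is compactly embedded in $H^{-1}(\Gm)$, we also have $\nm{\lambda_j^+}\lesssim\nm{\dv\lambda_j}_{H^{-1}(\Gm)}\to0$.

The discrete pairs $W_j:=2(u_j^+,\lambda_j^+)-U_j$ satisfy $\tn{W_j}\lesssim1$ and
\[
|\B_{\sigma_j}(U_j,W_j)-\B_0(U_j,W_j)|\lesssim\sigma_j\nm{u_j}^2\to0 .
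\]
By \eqref{eq:contra} and Lemma~\ref{lem:garding}, $U_j\to0$ in $\X\times\Y$. Together with \eqref{eq:loss}, this contradicts $\tn{U_j}=1$.

(ii) Suppose similarly that $u_j\in\X_{h_j,0}$ satisfies $\nm{u_j}_{\X,s_j}=1$ and that $a_{\sigma_j}(u_j,\cdot)$ tends to zero in the discrete dual norm. Pass to a subsequence as before. The imaginary part of $a_{\sigma_j}(u_j,u_j)$ gives \eqref{eq:loss}. The weak limit of $u_j$ vanishes, by \eqref{eq:loss} if $\sigma_*>0$, and by density and Assumption~\ref{ass:freq}(ii) if $\sigma_*=0$.

Let $P_0$ be the $L^2$-orthogonal projection onto the orthogonal complement of the curl-free fields in $\X_0$. It maps $\X_0$ into the divergence-free fields in $\X_0$, so $\nm{P_0u_j}\to0$ by \cite{Web}. With \eqref{eq:loss}, this gives $s_j\nm{P_0u_j}\to0$. The field $\Pi_\Om P_0u_j-P_0u_j$ is curl-free and has the same trace as $\Pi_\Om P_0u_j$. By \eqref{eq:lift}, this trace has a discrete extension $e_j$ with
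\[
\nm{e_j}_{\X,s_j}\lesssim\frac{s_j}{r_j}\nm{\Pi_\Om P_0u_j-P_0u_j}_{\X,r_j}\lesssim s_j\nm{P_0u_j}\to0 .
\]
Hence $v_j:=2(\Pi_\Om P_0u_j-e_j)-u_j$ belongs to $\X_{h_j,0}$, is bounded in $\nm\cdot_{\X,s_j}$, and satisfies
\[
a_{\sigma_j}(u_j,v_j)=\int_\Om\mu^{-1}|\curl u_j|^2+\omega^2\varepsilon|u_j|^2+o(1).
\]
The left-hand side tends to zero. With \eqref{eq:loss}, this contradicts the normalization.

(iii) Repeat the proof of (i) with $u_j=u_j^+=0$ and test pairs of the form $(0,\varphi_j)$. The weak limit vanishes because $\V_\kappa$ is injective.
\end{proof}

\begin{corollary}\label{cor:cea}
Under Assumptions~\ref{ass:freq} and \ref{ass:grid}, let $h<h_\#$ and $\sigma\ge0$. Problem \eqref{eq:coupling} and its Galerkin discretization in $\X_h\times\Y_h$ have unique solutions $U$ and $U_h$, and
\[
\tn{U-U_h}\lesssim\min_{W_h\in\X_h\times\Y_h}\tn{U-W_h}.
\]
\end{corollary}

\begin{proof}
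By Theorem~\ref{thm:infsup}(i), the Galerkin solutions exist, are unique, and stay bounded as $h\to0$. A weak limit of them solves \eqref{eq:coupling}, and this solution is unique by Lemma~\ref{lem:unique}. The estimate follows from Galerkin orthogonality, the inf-sup condition and the uniform continuity of $\B_\sigma$.
\end{proof}

\section{Operator preconditioning}\label{sec:prec}

We use the bases $\{\psi_e\}$ of $\X_h$ and $\Y_h$, indexed by the edges of the Gauss--Lobatto grids. Split the Galerkin matrix $\mathbf A$ of $a_\sigma$ into blocks for the interior (I) and boundary (B) edges. For $h<h_\#$, the block $\mathbf A_{\rm II}$ is invertible by Theorem~\ref{thm:infsup}(ii). Eliminating the interior unknowns, as in \cite{NLC}, leaves a system with the matrix
\[
\mathbb B_{\rm R}:=\begin{pmatrix}
\mathbf A_{\rm BB}-\mathbf A_{\rm BI}\mathbf A_{\rm II}^{-1}\mathbf A_{\rm IB}+\omega^2\varepsilon_0\mathbf V&\mathbf K_-\\
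\mathbf K_+&\mu_0\mathbf V\end{pmatrix},
\]
where $\mathbf V$ and $\mathbf K_\pm$ are the Galerkin matrices of $\V_\kappa$ and $\pm\frac12+\K_\kappa$ on $\Y_h$.

To define the dual basis, bisect each interval $[x_{i-1},x_i]$. Let $\hat S$ be the space of continuous piecewise linear functions on the bisected partition. It satisfies Assumption~\ref{ass:grid} with the same $L$. Each $k$-cell $\tau$ of $\mathcal G(\Gm)$ has a dual cell $\tau^*$ of dimension $2-k$ in the bisected surface grid. For a quadrilateral $Q$, it is the center of $Q$. For an edge $e$, it consists of the two segments joining the midpoint of $e$ to the adjacent centers. For a vertex $v$ of valence $n_v$, it is the union of the $n_v$ small quadrilaterals at $v$.

Following \cite{BC}, we define $z_\tau\in\Lambda^{2-k}_{\hat S}(\Gm)$ by its degrees of freedom. Those not listed are zero.
\begin{itemize}
\item The form $z_v$ has integral $1/n_v$ over each small quadrilateral in $v^*$.
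\item The function $z_Q$ equals $1$ at the center of $Q$, $1/2$ at the midpoints of its sides, and $1/n_v$ at each of its corners $v$.
\item Let $e$ run from $v$ to $v'$. The field $z_e$ has flux $1/2$ out of $v^*$ through each segment of $e^*$. Number the half-edges at $v$ cyclically as $e_0\subset e,e_1,\dots,e_{n_v-1}$. For $1\le j<n_v$, the flux through $e_j$ in the direction of decreasing index is $1/2-j/n_v$. At $v'$, the same rule applies with the opposite sign.
\end{itemize}
Orient all quadrilaterals by the orientation of $\Gm$, and orient $\tau^*$ so that $\int_{\tau^*}z_\tau=1$. Comparing degrees of freedom gives
\begin{equation}\label{eq:dualcomplex}
\int_{\tau^*}z_{\tilde\tau}=0\ \ (\tilde\tau\ne\tau),\qquad
\dd z_\tau=\pm\sum_{\tau''}[\tau:\tau'']z_{\tau''},\qquad
\partial\tau^*=\pm\sum_{\tau'}[\tau':\tau]\,\tau'^*,
\end{equation}
where $\tilde\tau$ is a $k$-cell and the signs depend only on $k$.

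\begin{lemma}\label{lem:weights}
Under Assumption~\ref{ass:grid}, with sums over the $k$-cells of $\mathcal G(\Gm)$,
\[
\Big\lVert\sum_\tau b_\tau z_\tau\Big\rVert^2\lesssim\sum_\tau\alpha_\tau^{-1}|b_\tau|^2,\qquad
\sum_\tau\alpha_\tau^{-1}\Big|\int_{\tau^*}\xi\Big|^2\lesssim\nm\xi^2\quad\forall\xi\in\Lambda_{\hat S}^{2-k}(\Gm).
\]
\end{lemma}

\begin{proof}
We apply \eqref{eq:diag} to $\hat S$. Each $z_\tau$ and each $\tau^*$ involves boundedly many cells of the bisected grid, with bounded coefficients, and each such cell is involved boundedly often. It therefore suffices to check that the weights of these cells are comparable to $\alpha_\tau^{-1}$.

For a vertex, the weights are comparable to $|Q_v|^{-1}=\alpha_v^{-1}$. For a quadrilateral, they are comparable to $|Q|=\alpha_Q^{-1}$. For an edge $e$, a nearby segment transversal to $e$ has length comparable to $|Q_e|/|e|$. Its weight is thus comparable to $|e|^2/|Q_e|=\alpha_e^{-1}$. This covers the segments of $e^*$. If an end point $v$ of $e$ is not a patch vertex, then $n_v=4$. The flux through $e_2$ vanishes, so only the transversal half-edges $e_1$ and $e_3$ occur. If $v$ is a patch vertex, then all cells at $v$ have size $\delta\times\delta$, and all the edge weights there are comparable to one.
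\end{proof}

Let $\Z_r$ be the real, symmetric and positive definite matrix with the entries
\[
[\Z_r]_{ee'}:=y_r(z_{e'},z_e).
\]
It has the size $\dim\Y_h$, but it involves only lowest-order functions.

\begin{theorem}\label{thm:norm}
Under Assumption~\ref{ass:grid}, for all $r\ge1$ and $\zeta=\sum_ec_e\psi_e\in\Y_h$,
\[
\nm\zeta^2_{\Y,r}\simeq c^*\Z_r^{-1}c .
\]
\end{theorem}

\begin{proof}
We build two uniformly $L^2$-bounded maps that commute with $\dd$ up to signs depending only on the degree. After multiplying their components by $\pm1$, they are cochain maps, so Lemma~\ref{lem:collar} applies to them.

\emph{Upper bound.} For a $(2-k)$-form $\xi$, put
\[
\mathcal J\xi:=\sum_{\dim\tau=k}\Big(\int_\Gm\psi_\tau\wedge\xi\Big)z_\tau .
\]
By \eqref{eq:diag} and duality, $\sum_\tau\alpha_\tau^{-1}|\int_\Gm\psi_\tau\wedge\xi|^2\lesssim\nm\xi^2$. Hence $\mathcal J$ is $L^2$-bounded by Lemma~\ref{lem:weights}. Stokes' theorem, \eqref{eq:dpsi} and \eqref{eq:dualcomplex} give $\dd\mathcal J=\pm\mathcal J\dd$. Let $\xi\in H\Lambda^1(\Gm)$, and let $b$ be the coefficient vector of $\mathcal J\xi$. By Lemmas~\ref{lem:dual} and \ref{lem:collar},
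\[
|\pr\zeta\xi|=|c^\top b|\le(c^*\Z_r^{-1}c)^{1/2}\,y_r(\mathcal J\xi,\mathcal J\xi)^{1/2}
\lesssim(c^*\Z_r^{-1}c)^{1/2}\,r^{-1}\nm\xi_{\Y,r}.
\]
Such $\xi$ are dense in $\Y$. Lemma~\ref{lem:dual} now yields $\nm\zeta^2_{\Y,r}\lesssim c^*\Z_r^{-1}c$.

\emph{Lower bound.} Let $\hat\Pi_\Gm$ be the projection of Theorem~\ref{thm:transfer} for $\hat S$. For a $k$-cell $\tau$, define $f_\tau\in L^2\Lambda^k(\Gm)$ by
\[
\int_\Gm f_\tau\wedge\xi=\int_{\tau^*}\hat\Pi_\Gm\xi\qquad\forall\xi\in L^2\Lambda^{2-k}(\Gm).
\]
By Lemma~\ref{lem:weights} and duality, $\nm{\sum_\tau c_\tau f_\tau}^2\lesssim\sum_\tau\alpha_\tau|c_\tau|^2$. Inserting an exact form for $\xi$ and using the last identity in \eqref{eq:dualcomplex}, we find that $f_\tau$ has the weak derivative $\dd f_\tau=\pm\sum_{\tau'}[\tau':\tau]f_{\tau'}$. Consequently, the map
\[
\mathcal Uu:=\sum_{\dim\tau=k}\Big(\int_\tau\Pi_\Gm u\Big)f_\tau
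\]
is $L^2$-bounded by \eqref{eq:diag} and satisfies $\dd\,\mathcal U=\pm\mathcal U\dd$. We have $\mathcal U\zeta=\sum_ec_ef_e$, and the families $\{f_e\}$ and $\{z_e\}$ are biorthogonal. For any $\xi=\sum_eb_ez_e$, Lemmas~\ref{lem:dual} and \ref{lem:collar} therefore give
\[
|c^\top b|=|\pr{\mathcal U\zeta}\xi|\le\nm{\mathcal U\zeta}_{\Y,r}\,r^{-1}\nm\xi_{\Y,r}
\lesssim\nm\zeta_{\Y,r}\,(b^*\Z_rb)^{1/2}.
\]
The choice $b=\Z_r^{-1}\bar c$ completes the proof.
\end{proof}

The preconditioner is
\begin{equation}\label{eq:P}
\mathbb P:=\begin{pmatrix}(r/s)^2\,\Z_r&0\\0&\Z_1\end{pmatrix},\qquad
s=\sqrt{1+\sigma},\quad r=\min\{s,\delta^{-1}\}.
\end{equation}
Up to fixed factors, the kernel of its first block decays over the larger of two lengths: the skin depth and the thickness of the first grid layer. For $\sigma=0$, both blocks equal $\Z_1$. We can now prove the main result.

\begin{theorem}\label{thm:main}
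Let Assumptions~\ref{ass:freq} and \ref{ass:grid} hold. There are $h_\#>0$ and $C\ge1$, depending only on $\Om$, the patches, $\omega$, $\mu_0$, $\varepsilon_0$, $\mu$, $\varepsilon$, $\varrho$ and $L$, with the following property. For every $S$ with $h<h_\#$ and every $\sigma\ge0$, all singular values of
\[
\mathbb P^{1/2}\,\mathbb B_{\rm R}\,\mathbb P^{1/2}\qquad\text{and of}\qquad\Z_1^{1/2}\,\mathbf V\,\Z_1^{1/2}
\]
lie in $[C^{-1},C]$. In particular, the spectral condition numbers of the preconditioned coupling matrix $\mathbb P\mathbb B_{\rm R}$ and of the preconditioned EFIE matrix $\Z_1\mathbf V$ are at most $C^2$.
\end{theorem}

\begin{proof}
For $\zeta\in\Y_h$, let $\mathcal E_h\zeta\in\X_h$ be the field with trace $\zeta$ that satisfies $a_\sigma(\mathcal E_h\zeta,v)=0$ for all $v\in\X_{h,0}$. Apply Theorem~\ref{thm:infsup}(ii) to the difference between $\mathcal E_h\zeta$ and the minimizer in \eqref{eq:lift}. This gives $\nm{\mathcal E_h\zeta}_{\X,s}\simeq\mathcal N_s(\zeta)$.

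Let $x$ and $y$ be the coefficient vectors of $(\zeta,\lambda)$ and $(\xi,\varphi)$ in $\Y_h\times\Y_h$. By Theorems~\ref{thm:transfer}(ii) and \ref{thm:norm},
\[
x^*\mathbb P^{-1}x\simeq\mathcal N_s(\zeta)^2+\nm\lambda_{\Y,1}^2\simeq\tn{(\mathcal E_h\zeta,\lambda)}^2,\qquad
y^*\mathbb P^{-1}y\simeq\min_{v\in\X_h,\ \gamma v=\xi}\tn{(v,\varphi)}^2 .
\]
By the definition of the Schur complement,
\[
y^*\mathbb B_{\rm R}x=\B_\sigma\big((\mathcal E_h\zeta,\lambda),(v,\varphi)\big)
\qquad\text{for every }v\in\X_h\text{ with }\gamma v=\xi .
\]
Theorem~\ref{thm:infsup}(i) and the continuity of $\B_\sigma$ now give
\[
\sup_{y\ne0}\frac{|y^*\mathbb B_{\rm R}x|}{(y^*\mathbb P^{-1}y)^{1/2}}
\simeq\sup_{0\ne W\in\X_h\times\Y_h}\frac{|\B_\sigma((\mathcal E_h\zeta,\lambda),W)|}{\tn W}
\simeq\tn{(\mathcal E_h\zeta,\lambda)}\simeq(x^*\mathbb P^{-1}x)^{1/2}.
\]
In Euclidean norms, this says that $|\mathbb P^{1/2}\mathbb B_{\rm R}x|\simeq|\mathbb P^{-1/2}x|$, which is the claim for the coupling. The claim for $\mathbf V$ follows in the same way from Theorems~\ref{thm:infsup}(iii) and \ref{thm:norm}. Finally, $\mathbb P\mathbb B_{\rm R}$ and $\Z_1\mathbf V$ are similar to the two matrices in the statement, and the moduli of the eigenvalues of a matrix lie between its extreme singular values.
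\end{proof}

\begin{remark}
A bound on singular values controls an iteration count, which a bound on the spectral condition number alone does not. To solve $\mathbb B_{\rm R}x=l$, apply the conjugate gradient method with the preconditioner $\mathbb P$ to $\mathbb B_{\rm R}^*\mathbb P\mathbb B_{\rm R}x=\mathbb B_{\rm R}^*\mathbb Pl$. Under the hypotheses of Theorem~\ref{thm:main}, the algebraic error of the reconstructed pair $(\mathcal E_h\zeta,\lambda)$, measured in $\tn\cdot$, is reduced by a factor $\epsilon\in(0,1)$ in $O(\log(2/\epsilon))$ steps, uniformly in $S$ and $\sigma$. No square root of $\mathbb P$ has to be computed. As in \cite{NLC}, we assume exact Galerkin matrices and exact solves with $\mathbf A_{\rm II}$.
\end{remark}

\section{Conclusions}\label{sec:concl}

For the tensor-product $hp$-spaces of Assumption~\ref{ass:grid}, we constructed commuting projections and discrete trace liftings whose bounds do not depend on the degrees or the aspect ratios. At a fixed nonresonant frequency and for sufficiently fine spaces, they yield quasi-optimality of the Costabel coupling and optimality of the preconditioner \eqref{eq:P}, uniformly for all $\sigma\ge0$. By Remark~\ref{rem:sharp}, the lifting estimate fails unless the first grid layer is, up to a fixed factor, the thinnest one.

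Several restrictions remain. The meshes are graded towards all patch faces, including interior ones, and neither hanging nodes nor anisotropic tetrahedra are covered. The conductivity profile is positive throughout the scatterer, which excludes bodies that combine a good conductor with a lossless part. The dependence of the constants on the frequency has not been tracked. It would also be of interest to combine the present estimates with the GMRES theory of \cite{NCL}.

\end{document}
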